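# Weighted Prompt Compression for Lipschitz Causal Transformers: Independent of Context Length, Exponential in Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt compression and key-value (KV) cache dropping both make long-context inference cheaper by discarding tokens. Prompt compression saves more work, but it degrades faster at small budgets. We determine how short a compressed prompt can be in the worst case. Our setting is $L$-layer causal transformers with bounded states, Lipschitz dependence on those states, and arbitrary masks and position biases. A compressed prompt is a subsequence in which each token keeps its position and carries one scalar weight, applied whenever another token attends to it. With the depth, head count and Lipschitz constant fixed, we prove three results. (i) Every prompt, whatever its length, can be compressed to $\exp(\tilde O(\epsilon^{-(L-1)}))$ tokens with output error $\epsilon$. Our algorithm, **BidPC**, needs only a draft attention matrix that dominates the target's attention up to a constant factor. (ii) For every $L\ge2$, the exponent is optimal up to logarithmic factors, once the head count and Lipschitz constant exceed absolute constants. Weighted KV dropping needs only $O(\epsilon^{-2})$ tokens, even if all layers and heads share them. (iii) Causality is necessary: three bidirectional layers can force a constant fraction of the prompt to be kept.

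## 1 Introduction

Long prompts are expensive for large language models, and many inference methods respond by removing tokens. KV cache dropping removes them after the target model has processed the prompt. Prompt compression removes them beforehand, which also saves the cost of prefill.

Galim et al. (2026) guide both operations with a small draft model. Their SpecKV selects KV pairs using draft lookahead, and their SpecPC selects prompt tokens using draft attention. The two behave very differently at small budgets. On LongBench with a 32B target and 256 retained tokens, SpecKV scores 46.1 and SpecPC scores 32.0, against 47.8 for the dense model. The authors attribute the advantage of KV dropping to its freedom to select tokens separately for each head. Their theorems bound the error of importance scores in one attention layer. This leaves a basic question open: **even with perfect importance scores, how many tokens must a compressed prompt contain to preserve the output of a deep model?**

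It is not obvious that the answer is independent of the prompt length. The state of each retained token is recomputed, so other tokens must be retained to support it. These supporting tokens are visible in every layer. If the output attends to them, they need support of their own, and this process need not stop after $L$ rounds.

We show that it can be stopped, and we determine the cost. Our results concern weighted subsequences of the inputs to bounded Lipschitz transformers, as defined in Section 3. Our contributions are as follows:

1. We give BidPC, which uses a draft attention matrix that covers the target's to compress any prompt of a causal model to an expected $\exp(\tilde O(\epsilon^{-(L-1)}))$ tokens. The guarantee is end to end and assumes no sparsity, locality or low rank (Theorem 1).
2. We prove a lower bound with the same exponent up to logarithmic factors. It holds even for compressors that know the target completely (Theorem 2).
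3. We locate the source of this cost. Sharing one weighted token set across layers has polynomial cost, and so does recomputing hidden states (Proposition 1). Only their combination is exponential.
4. We show that the length-independent bound fails without causality, without weights, or without a length-independent Lipschitz constant (Proposition 2).

## 2 Related Work

**Table 1:** Worst-case token counts for error $\epsilon$ at one output position. The prompt length is $n$. Depth, head count and Lipschitz constant are fixed.

| Type | Prompt states | Token weights | Tokens kept |
|---|---|---|---|
| KV dropping | From dense prefill | Shared by all layers | $O(\epsilon^{-2})$ |
| Layerwise dropping | Recomputed | One set per layer | $O(\epsilon^{-2L})$ |
| **Prompt compression, causal** | Recomputed | Shared by all layers | $\exp(\tilde\Theta(\epsilon^{-(L-1)}))$ |
| Prompt compression, bidirectional, $L=3$ | Recomputed | Shared by all layers | $\Omega(n)$ |

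**KV Cache Dropping.** Weighted subsets are a standard theoretical model of eviction. Haris and Onak (2025) prove worst-case space barriers for attention. Chen et al. (2026) give nearly tight bounds for one head when the query is unknown, and survey the earlier coreset bounds. Haverbeck et al. (2026) characterize the minimax error for one head with and without knowledge of the query distribution. In these problems the keys and values are given. In ours they depend on the chosen subset.

**Prompt Compression.** SpecPrefill (Liu et al., 2025) and SpecPC rank tokens by draft attention. Nagle et al. (2024) give a rate-distortion formulation for black-box models. The closest theorem we know is the simulation argument of Izzo et al. (2025). They replace a long input by an unweighted one of length polynomial in $1/\epsilon$, for one or two layers with local, translation-invariant position terms. We use weights, and we cover every depth and arbitrary position terms. Scalar token weights are used in practice in token merging (Bolya et al., 2023).

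**Graph Sampling.** Layerwise dropping and prompt compression parallel layerwise sampling (Zou et al., 2019) and subgraph sampling (Zeng et al., 2020) for graph networks. Levie (2023) proves size-independent sampling guarantees in the dense graphon setting. Attention can mix dense and sparse rows at arbitrarily many scales, and this mixture drives our bounds.

**Proof Techniques.** We use inverse-probability weights (Horvitz and Thompson, 1952), a form of attention rollout (Abnar and Zuidema, 2020), and the spine change of measure for branching processes (Lyons et al., 1995). Choosing a scale at random is a familiar device from regularity arguments. The lower bound uses expanders. It also uses a counting argument from monotonicity testing (Ergün et al., 2000) that is related to depth-robust graphs (Erdős et al., 1975).

## 3 Proposed Framework: Weighted Prompt Compression

**Target model.** There are $n$ positions, $L$ layers and $H$ heads per layer. The states $h_i^\ell$ and all values lie in Euclidean unit balls of arbitrary dimension, and $h_i^0$ is the input embedding. Layer $\ell$ computes

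$$
a_{ij}^{\ell g}=\operatorname{Softmax}_{j\le i}\, s_{ij}^{\ell g}(h_i^{\ell-1},h_j^{\ell-1}),\qquad
o_i^{\ell g}=\sum_{j\le i}a_{ij}^{\ell g}\,v_j^{\ell g}(h_j^{\ell-1}),\qquad
h_i^\ell=F_i^\ell(h_i^{\ell-1},o_i^{\ell1},\dots,o_i^{\ell H}).
$$

The maps $s$, $v$ and $F$ are $\Lambda$-Lipschitz in each argument. A logit with $j\ne i$ may instead be identically $-\infty$. We place **no bound on the size of the logits** or on their dependence on $i$ and $j$.

After rescaling, this includes any fixed transformer with bounded embeddings and locally Lipschitz normalization and activations. The constant $\Lambda$ then does not depend on $n$, whatever masks, additive biases or rotary encodings are used.

**Compressed prompts.** Let $O$ be the last $T$ positions, which hold the window and lookahead tokens. A *compressed prompt* is a vector $w\in[0,\infty)^n$ with $w=1$ on $O$. Its length $|w|$ is the number of nonzero entries.

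The target runs only on the retained tokens, at their original positions. In every layer and head, $\ln w_j$ is added to the logit from $i$ to $j$ for $j\ne i$. A token's logit to itself is unchanged. We write $\tilde h_i^\ell$ for the resulting states, and the *error* at $r\in O$ is $\|\tilde h_r^L-h_r^L\|$. Plain deletion is the case $w\in\{0,1\}^n$.

**Draft attention.** A *draft matrix* is a nonnegative, strictly lower triangular matrix $P$ with row sums at most one. An example is a draft model's attention, averaged over layers and heads, with the diagonal removed. It *$K$-covers* the target if, on the uncompressed sequence,

$$a_{ij}^{\ell g}\le K P_{ij}\qquad\text{for all }\ell,\ g\text{ and }j<i.$$

A covering matrix always exists, since the target's own averaged attention gives $K=LH$. Throughout, $C$ denotes constants that depend only on $L,H,\Lambda,K$, and $0<\epsilon<1/2$.

### 3.1 Justification for KV Dropping with Shared Tokens

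We first consider two relaxations. In *KV dropping*, positions outside $O$ retain their dense states, and only the positions in $O$ are computed with the weights $w$. In *layerwise dropping*, all states are recomputed, but each layer has its own weights.

**Proposition 1.** *Given a draft matrix that $K$-covers the target, expected error at most $\epsilon$ at each $r\in O$ is achieved by:*

*(a) KV dropping with one weight vector for all layers and heads, keeping at most $CT\epsilon^{-2}$ tokens in expectation;*

*(b) layerwise dropping, using at most $CT\epsilon^{-2L}$ tokens in expectation.*

Both parts follow from ordinary importance sampling (see Appendix B.1). They are the baselines for the next result.

### 3.2 Justification for Weighted Prompt Compression

**Theorem 1.** *Given a draft matrix $P$, BidPC (Algorithm 1) returns a random compressed prompt with*

$$\mathbb E|w|\le\exp\!\big(C\,\epsilon^{-(L-1)}\ln(T/\epsilon)\big).$$

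*For every target and input sequence that $P$ $K$-covers, and every $r\in O$,*

$$\mathbb E\|\tilde h_r^L-h_r^L\|\le\epsilon .$$

The length does not depend on $n$ or on the width. The algorithm never evaluates the target. The same guarantee therefore holds for every continuation placed in $O$ whose attention is covered by the draft's lookahead rows (see Appendix B.2 for the proof).

## 4 BidPC: Prompt Compression by a Backward Sweep

BidPC visits the prompt from right to left and grows a tree of retained tokens. The root represents $O$ and has rank $L$. Each child has rank one less than its parent.

Every node of positive rank *bids* for each earlier token. Its bid is a sampling rate times its attention rollout to that token. The largest valid bid sets the probability of keeping the token, and the token's weight is the inverse of this probability. By causality, every retained token that can attend to position $j$ is already known when $j$ is visited.

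Decreasing ranks keep the tree small, but they create a risk. A low-rank node might win many tokens that matter to the output, and those tokens would then have too little rank to obtain their own support. BidPC prevents this with two rules:

- **A bid is valid only if it exceeds the bid of each of the bidder's ancestors by a large factor.** A node can then win only tokens that are negligible to its ancestors.
- **Sampling rates are random on a logarithmic scale.** The first rule discards bids that exceed an ancestor's bid only moderately. Random rates make such near ties rare for every attention pattern.

The logarithmic range of the rate at each rank must be about $1/\epsilon$ times the range at the rank below. This gives the exponent $\epsilon^{-(L-1)}$.

## 5 Lower Bounds

### 5.1 Results

**Theorem 2.** *There is an absolute constant $H_0$ with the following property. For every $L\ge2$ there is $c>0$ such that, for all sufficiently small $\epsilon$, some target with $H=H_0$, $\Lambda=9$ and $T=1$ has a prompt of length*

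$$n\ge\exp\!\left(\frac{c\,\epsilon^{-(L-1)}}{\ln^{(L-1)(L-2)}(1/\epsilon)}\right)$$

*for which every compressed prompt with error at most $2\epsilon$ has $|w|\ge2^{1-L}n$.*

The logits in this instance do not depend on the states, so its attention can be predicted perfectly. The theorem covers plain deletion. By Markov's inequality it also covers randomized compressors, for which expected error $\epsilon$ forces $\mathbb E|w|\ge2^{-L}n$ (see Appendix B.3 for the proof).

**Corollary 1.** *Fix $L\ge2$, $H\ge H_0$, $\Lambda\ge9$ and $T=1$. Let $N(\epsilon)$ be the least length that achieves error $\epsilon$ for every target and prompt. Then $\ln N(\epsilon)=\tilde\Theta(\epsilon^{-(L-1)})$, where the tilde hides powers of $\ln(1/\epsilon)$.*

For the upper bound, apply Theorem 1 with $K=LH$ and accuracy $\epsilon/3$, and use Markov's inequality on both the error and the length. The lower bound is Theorem 2.

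Thus the best worst-case error with $N$ prompt tokens is about $(\ln N)^{-1/(L-1)}$. With $N$ cached tokens it is $O(N^{-1/2})$.

### 5.2 Ablation of the Assumptions

**Proposition 2.** *Under any one of the following changes, there are arbitrarily long instances with $L,H\le3$ and $T=1$ on which error below $1/4$ requires $\Omega(n)$ tokens:*

*(a) attention is bidirectional;*

*(b) the weights are restricted to $\{0,1\}$;*

*(c) a token's weight is also applied when it attends to itself;*

*(d) the logits may have Lipschitz constant $O(\ln n)$.*

The proof is in Appendix B.4.

## 6 Discussion

For bounded Lipschitz causal transformers, a covering draft is enough to compress any prompt to a weighted subsequence whose length is independent of the context length. In the worst case that length is exponentially larger than the KV cache needed for the same accuracy. Per-head selection does not account for this gap, because Proposition 1(a) does not use it. The gap arises when one set of weights must serve every layer of a recomputation. Better importance scores cannot close it, while layer-dependent weights reduce the cost to a polynomial.

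**Limitations and Future Work.** These are worst-case results, and we report no experiments. The upper bound is far above practical budgets, and its constant $C$ grows exponentially with $\Lambda$. BidPC needs additive attention biases and the original position IDs, so Theorem 1 does not apply to text-only interfaces or to SpecPC as implemented. The lower bound uses specially constructed masks and biases. It does not show that the same mechanism causes the gap observed in trained models. Identifying the attention patterns that allow polynomial-length prompts remains open, as does removing the logarithmic factors in Corollary 1.

# Appendix

## A Algorithm Pseudocode

**Algorithm 1: BidPC**

**Input:** draft matrix $P$, depth $L$, output positions $O$ with $|O|=T$, and parameters $M\ge1$ and $\delta\in(0,1)$.

1. Set $\kappa_1=M$. For $d=2,\dots,L$, set
$$\Gamma_d=TL^{L+4}\kappa_1\cdots\kappa_{d-1}/\delta,\qquad \kappa_d=M\,\Gamma_d^{L^4/\delta}.$$
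2. Draw independent rates $k_1,\dots,k_L$, with $\ln k_d$ uniform on $[\ln M,\ln\kappa_d]$. In particular, $k_1=M$.
3. Set $R=P+P^2+\dots+P^L$. Create a root $*$ of rank $d(*)=L$, and put $R_{*j}=\sum_{r\in O}R_{rj}$.
4. Set $p_r=w_r=1$ for $r\in O$.
5. For $j=n-T,\dots,1$:
   - Each node $a$ with $d(a)\ge1$ bids $\beta_a(j)=k_{d(a)}R_{aj}$.
   - The bid is *valid* if it is positive and $\beta_a(j)\ge\Gamma_{d(a')}\beta_{a'}(j)$ for every proper ancestor $a'$ of $a$.
   - Let $p_j$ be the largest valid bid, capped at $1$. If no bid is valid, let $p_j=0$.
   - With probability $p_j$, set $w_j=1/p_j$ and make $j$ a child of a highest valid bidder $a$, with $d(j)=d(a)-1$. Otherwise set $w_j=0$.
6. Return $w$.

## B Mathematical Proofs

Write $e_i^\ell=\|\tilde h_i^\ell-h_i^\ell\|\le2$. Terms with $w_j=0$ are omitted from sums that involve $e_j$. Using the attention weights and values of the **dense** run, define

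$$\xi_i^{\ell g}=\Big|\sum_{j<i}a_{ij}^{\ell g}(w_j-1)\Big|+\Big\|\sum_{j<i}a_{ij}^{\ell g}(w_j-1)\,v_j^{\ell g}(h_j^{\ell-1})\Big\|.$$

**Lemma 1.** *If layer $\ell$ updates position $i$ using the weights $w$, then*

$$e_i^\ell\le C\Big(e_i^{\ell-1}+\sum_{j<i}P_{ij}w_je_j^{\ell-1}+\sum_g\xi_i^{\ell g}\Big).$$

*Proof.* Fix a head and drop the indices $\ell,g$, so that $e_j$ means $e_j^{\ell-1}$. Put $w'_j=w_j$ for $j<i$ and $w'_i=1$. The change $\Delta_j$ in an unmasked logit $s_{ij}$ satisfies $|\Delta_j|\le\Lambda(e_i+e_j)\le4\Lambda$. Hence $|\exp(\Delta_j)-1|\le C(e_i+e_j)$.

Let $Z=\sum_{j\le i}a_{ij}w'_j\exp(\Delta_j)$. The new head output satisfies $\|\tilde o\|\le1$ and $Z\tilde o=\sum_{j\le i}a_{ij}w'_j\exp(\Delta_j)v_j(\tilde h_j)$. Therefore

$$\|\tilde o-o\|\le|Z-1|+\|Z\tilde o-o\|\le\xi_i+C\sum_{j\le i}a_{ij}w'_j(e_i+e_j).$$

Now use $\sum_{j\le i}a_{ij}w'_j\le1+\xi_i$, $e_i\le2$, and $a_{ij}\le KP_{ij}$ for $j<i$. The Lipschitz bound on $F_i^\ell$ finishes the proof. ∎

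**Lemma 2.** *Suppose positions are decided from right to left. Position $j$ is kept with a probability $p_j$ determined by the history, and then receives weight $1/p_j$. Call $(i,j)$ underserved if $p_j<\min(1,MP_{ij})$, and let $U_{ij}$ indicate this event. If $\mathcal F_i$ is the history through position $i$, then*

$$\mathbb E[\xi_i^{\ell g}\mid\mathcal F_i]\le2\sqrt{K/M}+4K\sum_{j<i}P_{ij}\,\mathbb E[U_{ij}\mid\mathcal F_i].$$

*Proof.* The indicator $U_{ij}$ is known before $j$ is decided. Suppose $U_{ij}=0$ and $a_{ij}>0$. Then $p_j>0$, and $a_{ij}(w_j-1)$ has conditional mean zero. Its conditional variance is $a_{ij}^2(1/p_j-1)\le a_{ij}K/M$. Martingale increments are orthogonal, so each of the two sums in $\xi_i^{\ell g}$, restricted to these $j$, has second moment at most $K/M$.

For the remaining $j$, the conditional mean of $|w_j-1|$ is at most $2$, and $a_{ij}\le KP_{ij}$. ∎

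### B.1 Proof of Proposition 1

(a) Keep each $j\notin O$ independently with probability $p_j=\min(1,M\sum_{r\in O}P_{rj})$, and give it weight $1/p_j$. Then $\mathbb E|w|\le T(M+1)$, and no pair $(r,j)$ with $r\in O$ is underserved. Since $e_j^\ell=0$ outside $O$, Lemmas 1 and 2 give

$$\max_{r\in O}\mathbb Ee_r^\ell\le C\big(\max_{r\in O}\mathbb Ee_r^{\ell-1}+M^{-1/2}\big).$$

Iterate over the layers and take $M=C\epsilon^{-2}$.

(b) Put $S_L=O$. For $\ell=L,\dots,1$, draw inverse-probability weights $w^\ell$ using fresh independent coins with $p_j=\min(1,M\sum_{i\in S_\ell}P_{ij})$. Put $S_{\ell-1}=S_\ell\cup\operatorname{supp}w^\ell$. Layer $\ell$ updates only $S_\ell$, using $w^\ell$. Then $\mathbb E|S_0|\le T(M+1)^L$.

The lower layers depend on $(S_\ell,w^\ell)$ only through $S_{\ell-1}$, and $\mathbb E[w_j^\ell\mid S_\ell]\le1$. Induction with Lemmas 1 and 2 therefore gives $\mathbb E[e_i^\ell\mid S_\ell]\le CM^{-1/2}$ for all $i\in S_\ell$. Again take $M=C\epsilon^{-2}$. ∎

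### B.2 Proof of Theorem 1

The histories $\mathcal F_i$ now include the rates. A *path* is a sequence $\gamma=(i_0>i_1>\dots)$ with $i_0\in O$ and all its other entries outside $O$. Its mass is $P(\gamma)=\prod_sP_{i_{s-1}i_s}$. The paths with a given start and length have total mass at most one.

**Lemma 3.** *For every $i_0\in O$ and $0\le t\le L-1$, Algorithm 1 satisfies*

$$\sum_{\gamma=(i_0,\dots,i_{t+1})}P(\gamma)\,\mathbb E\big[w_{i_1}\cdots w_{i_t}\,U_{i_ti_{t+1}}\big]\le2\delta .$$

*Proof.* Fix $\gamma$ with $P(\gamma)>0$ and write $j=i_{t+1}$. The *spine* consists of $a_0=*$ and $a_s=i_s$ for $1\le s\le t$. For $s<u\le t+1$,

$$R_{a_si_u}\ge(P^{u-s})_{i_si_u}>0. \tag{1}$$

In particular the root makes a valid bid for every $i_u$ with $u\ge1$, so $p_{i_u}>0$.

Given the history, $w_{i_s}$ has mean one and vanishes unless $i_s$ is kept. Weighting by $w_{i_1}\cdots w_{i_t}$ therefore defines a probability law $\mathbb P_\gamma$. Under this law the coins at $i_1,\dots,i_t$ always succeed, and the rates and all other rules are unchanged. We must bound $\sum_\gamma P(\gamma)\,\mathbb P_\gamma(U_{i_tj}=1)$.

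Define two events:

- A *near tie* occurs if, for some $s<s'\le t$ and ranks $d>d'\ge1$,
$$1<\frac{k_{d'}R_{a_{s'}j}}{k_dR_{a_sj}}<\Gamma_d .$$
- An *intrusion* occurs if a node off the spine makes a valid bid for some $i_u$ with $1\le u\le t+1$.

**If neither event occurs, then $U_{i_tj}=0$.** Without an intrusion, the parent of each of $a_1,\dots,a_t$ lies on the spine. By induction $d(a_s)\ge L-s\ge1$, and all ancestors of $a_t$ lie on the spine.

Among $a_t$ and its ancestors, let $a$ have the largest bid for $j$, with ties broken toward the root. For each proper ancestor $a'$ of $a$, the ratio $\beta_a(j)/\beta_{a'}(j)$ exceeds one. Since there is no near tie, it is at least $\Gamma_{d(a')}$. So the bid of $a$ is valid. Also $\beta_a(j)\ge\beta_{a_t}(j)\ge MP_{i_tj}$, and hence $p_j\ge\min(1,MP_{i_tj})$.

**Near ties.** Fix $(s,s',d,d')$ and condition on $k_{d'}$. A near tie confines $\ln k_d$ to an interval of length $\ln\Gamma_d$. This has probability at most $\delta/L^4$. There are at most $L^4$ choices, so $\mathbb P_\gamma(\text{near tie})\le\delta$.

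**Intrusions.** Condition on the rates. An intruder at $i_u$ has a nearest spine ancestor $a_s$, where $s<u$. If $a_s$ has rank $d$, the intruder is the last node of a chain $a_s\to c_1\to\dots\to c_q$ with every $c_i$ off the spine and $1\le q\le d-1$.

Off the spine, the conditional probability that a token becomes the child of a given node is at most that node's bid. For fixed positions $c_1>\dots>c_q$, the probability that $a_s$ has rank $d$ and that this chain forms is therefore at most

$$k_dR_{a_sc_1}\cdot k_{d-1}R_{c_1c_2}\cdots k_{d-q+1}R_{c_{q-1}c_q}.$$

For the bid of $c_q$ to be valid, we need

$$1\le\frac{k_{d-q}R_{c_qi_u}}{\Gamma_dk_dR_{a_si_u}} .$$

Multiply these two bounds and sum over the chains. The rate $k_d$ cancels. An intrusion with parameters $(s,u,d,q)$ thus has probability at most

$$\frac{\kappa_1\cdots\kappa_{d-1}}{\Gamma_d}\cdot\frac{(R^{q+1})_{a_si_u}}{R_{a_si_u}}, \tag{2}$$

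where row $*$ of a matrix means the sum of its rows in $O$.

This bound depends on the path only through $(i_s,i_u)$. By (1), the paths with these two entries have total mass at most $(P^s)_{i_0i_s}R_{a_si_u}$, which cancels the denominator in (2). Every row of $R^{q+1}$, including row $*$, sums to at most $TL^L$. The sum of (2) against $P(\gamma)$ is therefore at most

$$TL^L\kappa_1\cdots\kappa_{d-1}/\Gamma_d=\delta/L^4 .$$

There are at most $L^4$ choices of $(s,u,d,q)$, so intrusions contribute at most $\delta$. ∎

**Error.** Since $e^0=0$, unrolling Lemma 1 gives

$$e_r^L\le C\sum_{t=0}^{L-1}\ \sum_{r=j_0>\dots>j_t}\ \prod_{s=1}^tP_{j_{s-1}j_s}w_{j_s}\ \sum_{\ell,g}\xi_{j_t}^{\ell g}.$$

Each sequence consists of an initial segment in $O$, where all weights equal one, followed by a path from the last position of that segment. The initial segments have total mass at most $L$.

For a path $(i_0,\dots,i_t)$ of positive mass, the product $w_{i_1}\cdots w_{i_t}$ is $\mathcal F_{i_t}$-measurable and has mean one. Applying Lemma 2 at $i_t$, and then Lemma 3, gives

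$$\mathbb Ee_r^L\le C(M^{-1/2}+\delta).$$

Take $M=(2C/\epsilon)^2$ and $\delta=\epsilon/(2C)$.

**Length.** Given the rates, a node $a$ of rank $d$ has at most $\sum_j\beta_a(j)\le Lk_d$ children in expectation. For the root the bound is $TLk_L$. Hence

$$\mathbb E|w|\le T(L+1)L^L\kappa_1\cdots\kappa_L .$$

The recursion $\ln\kappa_d=\ln M+(L^4/\delta)\ln\Gamma_d$ gives $\ln\kappa_d\le C\delta^{-(d-1)}\ln(TM/\delta)$ by induction on $d$. Substituting $M$ and $\delta$ proves the theorem. ∎

### B.3 Proof of Theorem 2

We build a target in which every token raises an alarm when the tokens it checks are misrepresented. Notation in this subsection is independent of Appendix B.2.

#### Checks

The state of a token is a scalar *alarm* $e\in[0,1]$, initially zero. Each token $j$ has a color, encoded as a standard basis vector $\chi_j$. Its value is $v_j(e)=(\chi_j,e)/\sqrt2$.

Let $\mu$ be a probability distribution on earlier tokens whose colors differ from that of $i$. A head of $i$ *checks* $\mu$ if its logits are $0$ on $i$ and $\ln\mu_j$ on each $j<i$. Checking a set means checking the uniform distribution on it. Put $o^\star=\frac12\big(v_i(0)+\sum_j\mu_jv_j(0)\big)$. Every layer uses the same checks and the update

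$$e_i\leftarrow\min\big(1,\ 9\max_g\|o_g-o_g^\star\|\big).$$

The maximum runs over the heads in use, and is zero if there are none. This is a target with $\Lambda=9$.

All alarms stay zero in the dense run, so the error of a compressed prompt is the final alarm of the last token. In a compressed run, a check outputs

$$\frac{v_i(e_i)+\sum_j\mu_jw_jv_j(e_j)}{1+\lambda},\qquad\lambda=\sum_j\mu_jw_j .$$

Call a set *light* if its average weight is below $1/2$, and *heavy* otherwise. We use the same terms for single tokens. Since $9/\sqrt2>6$, the new alarm of a retained token has the following properties.

- **(A1)** It equals $1$ if $\lambda\notin[1/2,2]$. This follows from the coordinate of its own color, because $|\frac1{1+\lambda}-\frac12|>\frac16$.
- **(A2)** It is at least $\min(1,2\sum_j\mu_jw_je_j)$. This follows from the alarm coordinate if $\lambda\le2$, and from (A1) otherwise.
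- **(A3)** Suppose the checked set is a union of $B$ equal blocks, each with its own color. If one block is light, the alarm is at least $1/B$. Indeed, by (A1) we may assume $\lambda\ge1/2$, and then that block receives attention below $1/(3B)$ instead of $1/(2B)$.

#### Two combinatorial facts

We use bounded-degree vertex expanders (Pinsker, 1973; Hoory et al., 2006) in the following standard form. *There is an absolute constant $d_0$ such that, for every $N$, some bipartite graph with $N$ vertices on each side has degrees at most $d_0$, and every set $V$ of right vertices has at least $\min(2|V|,N/2)$ neighbors.*

**Lemma 4.** *Let $\rho:\{1,\dots,B\}\to\{0,\dots,J\}$. Call a pair $b'<b$ violated if $\rho(b')<\min(\rho(b)+1,J)$. Then*

$$\#\{b:\rho(b)<J\}\le J+4\sum_{(b',b)\text{ violated}}\frac1{b-b'} .$$

*Proof.* Give each violated pair the weight $1/(b-b')$. Let $\deg(b)$ be the total weight of the violated pairs containing $b$.

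If $(b',b)$ is violated and $b'<y<b$, then $(b',y)$ or $(y,b)$ is violated. Otherwise we would have $\rho(b')\ge\rho(y)\ge\min(\rho(b)+1,J)$. Counting these pairs, and $(b',b)$ itself at both ends, gives $\deg(b')+\deg(b)>1$.

So no pair of indices with degrees at most $1/2$ is violated. Among such indices, those with $\rho<J$ have distinct values of $\rho$, and there are at most $J$ of them. At most $2\sum_b\deg(b)$ indices have degree above $1/2$. ∎

#### The construction

Let $J$ be large in terms of $L$. Put

$$B=8J,\qquad \mathcal H=\sum_{d=1}^B\frac1d,\qquad \pi_d=\frac1{d\mathcal H},\qquad \eta_\ell=\frac{(128\mathcal H)^{2-\ell}}{12(2J+1)} .$$

Let $D_2=4^J$. For $\ell\ge3$, let $m_\ell=2^{J(J-1)^{\ell-3}}$ and $D_\ell=Bm_\ell^J$. Then $D_{\ell-1}\ge2^Jm_\ell$. We take $J$ large enough that $2^J\ge2(J+1)B$ and $4^{1-J}\le\eta_L$.

A *cluster of height $\ell\ge2$* contains sets of tokens $Y_{2J},\dots,Y_1,Y_0$, in this order, followed by one token called its *apex*. Its checks are as follows.

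- **Expander checks.** Each token of $Y_i$ with $i<2J$ checks each of its expander neighbors in $Y_{i+1}$ with a separate head. When $|Y_{i+1}|=2|Y_i|$, each right vertex stands for two tokens, and both are checked.
- **Apex checks.** One head of the apex checks $Y_0$. A second head checks the mixture of the uniform distributions on the $Y_i$, with coefficients $\omega_i$ proportional to $\frac1{2J+1}+2^{i-2J}$. Thus $\omega_i\ge\frac13\big(\frac1{2J+1}+2^{i-2J}\big)$.
- **Probes.** The $D_\ell$ tokens of $Y_{2J}$ are the *probes* of the cluster. An enclosing cluster may assign each probe one earlier set to check.

At height $2$, we take $|Y_i|=2^i$.

At height $\ell\ge3$, every $Y_i$ has size $D_\ell$. Write $m=m_\ell$. The set $Y_0$ consists of blocks $1,\dots,B$ in increasing order, and the tokens of each block are indexed by the strings in $[m]^J$. Each $x\in Y_0$ is the apex of its own cluster of height $\ell-1$, whose other tokens are inserted immediately before $x$.

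For a string $u$ of length at most $J$, the *cell* $u$ of a block is the set of its tokens with prefix $u$. Write $x|\tau$ for the prefix of $x$ of length $\tau$. For $c\in[m]$, let $u\cdot c$ be the concatenation if $u$ has length below $J$, and $u$ itself otherwise.

Let $x$ lie in block $b$. For every $0\le\tau\le J$, $1\le d<b$ and $c\in[m]$, we assign

$$\Big\lceil\frac{\pi_dD_{\ell-1}}{2(J+1)m}\Big\rceil$$

probes of the cluster of $x$ to check the cell $(x|\tau)\cdot c$ of block $b-d$. This uses at most $D_{\ell-1}/2+(J+1)Bm\le D_{\ell-1}$ probes.

The prompt is one cluster of height $L$, and its apex is the output position. Every other token belongs to exactly one set $Y_i$ of exactly one cluster. We color it by the height of that cluster, the index $i$, and its block if it has one. The output gets its own color. All checks then point to earlier tokens of other colors, and $H_0=2d_0+2$ heads suffice.

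#### Analysis

**Lemma 5.** *Consider a cluster of height $\ell$ whose apex is retained and has alarm $e<\eta_\ell$ after layer $\ell$. Let $f$ be the fraction of its probes, retained or not, that are assigned a light set. Then $f\le3e+4^{-J}$, and at least a $2^{1-\ell}$ fraction of the cluster is retained.*

*Proof.* We use induction on $\ell$. Let $q_i$ be the fraction of light tokens in $Y_i$.

**Step 1: $q_0\le1/4$.** For $\ell=2$ the set $Y_0$ is a single token, and (A1) gives $q_0=0$.

Let $\ell\ge3$. Since $e<1/B$, every block is heavy by (A3). For a cell $u$ of block $b$ and a token $x$ of that block, define

$$\theta_b(u)=\sum_{d<b}\pi_d\,\frac{\#\{c\in[m]:\ u\cdot c\text{ is light in block }b-d\}}m,\qquad G(x)=\sum_{\tau=0}^J\theta_b(x|\tau).$$

At least a $G(x)/(2(J+1))$ fraction of the probes of $x$ are assigned a light set. Let $e_x$ be the alarm of a retained $x$ after layer $\ell-1$. By induction, either $e_x\ge\eta_{\ell-1}$ or $3e_x\ge G(x)/(2(J+1))-4^{-J}$. Since $\eta_{\ell-1}\le1/(6(J+1))$, both cases give

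$$e_x\ge\eta_{\ell-1}\min(1,G(x))-4^{-J}.$$

Write $\operatorname{avg}$ for the average over $Y_0$. By (A1) and (A2),

$$\operatorname{avg}w_x\le2,\qquad\operatorname{avg}w_xe_x<\eta_\ell/2. \tag{3}$$

Consequently

$$\Xi:=\operatorname{avg}w_x\min(1,G(x))\le\frac{\eta_\ell/2+2\cdot4^{-J}}{\eta_{\ell-1}}\le\frac1{128\mathcal H}. \tag{4}$$

For $z\in[m]^J$, let $\rho_z(b)$ be the largest $\tau$ for which the cell $z|\tau$ is heavy in block $b$. This exists because the block is heavy. Define

$$V_b(z)=\sum_{d<b}\pi_d\,\mathbf 1\{(b-d,b)\text{ is violated for }\rho_z\}\le1 .$$

We claim that

$$\sum_zV_b(z)\le4\sum_{x\text{ in block }b}w_x\min(1,G(x)). \tag{5}$$

Call $x$ *loud* if $G(x)\ge1$, and *quiet* otherwise. Write $\#u$ for the number of tokens in a cell $u$. A heavy cell carries weight at least $\#u/4$ on loud tokens, or else it carries at least $\#u/4$ on quiet tokens. We split the strings $z$ according to which case holds for the cell $z|\rho_z(b)$.

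Any two cells are nested or disjoint. Summing over the maximal cells of the first kind shows that their union has at most $4\sum_{x\text{ loud}}w_x$ elements. Since $V_b\le1$, this bounds the contribution of the first group.

For the second group, let $\tau=\rho_z(b)$. If $(b-d,b)$ is violated, then the cell $z|\min(\tau+1,J)$ is light in block $b-d$. The strings with $z|\rho_z(b)=u$ therefore contribute at most $\#u\cdot\theta_b(u)$. For a cell of the second kind, this is at most $4\sum_{x\in u,\ x\text{ quiet}}w_x\theta_b(u)$. Summing over $u$ gives at most $4\sum_{x\text{ quiet}}w_xG(x)$, which proves (5).

Token $z$ of block $b$ is light exactly when $\rho_z(b)<J$. Apply Lemma 4 to each $\rho_z$, average over $z$, and use (5) and (4):

$$q_0\le\frac JB+\frac{4\mathcal H}{Bm^J}\sum_{b,z}V_b(z)\le\frac18+16\mathcal H\,\Xi\le\frac14 .$$

**Step 2: the bound on $f$.** For $i<2J$, let $\phi_i$ be the fraction of tokens in $Y_i$ that are heavy and check a light token of $Y_{i+1}$. Let $\phi_{2J}$ be the fraction of probes that are heavy and are assigned a light set. By (A1), all these tokens have alarm $1$ after layer $\ell-1$. Applying (A2) to the second head of the apex gives

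$$3e\ge\sum_{i=0}^{2J}\Big(\frac1{2J+1}+2^{i-2J}\Big)\phi_i. \tag{6}$$

Since $e<\eta_2$, every $\phi_i$ is below $1/4$. Expansion gives

$$\min(2q_{i+1},\,1/2)\le q_i+\phi_i .$$

If $q_i\le1/4$, the right side is below $1/2$, so $q_{i+1}\le(q_i+\phi_i)/2\le1/4$. By Step 1 this holds for every $i$. Iterating and using (6),

$$f\le q_{2J}+\phi_{2J}\le4^{-J}+\sum_{i=0}^{2J}2^{i-2J}\phi_i\le4^{-J}+3e .$$

**Step 3: the retained fraction.** At least $3/4$ of each $Y_i$ is retained, which settles the case $\ell=2$.

For $\ell\ge3$, (3) shows that the heavy tokens $x$ with $e_x\ge\eta_{\ell-1}$ make up at most a fraction $\eta_\ell/\eta_{\ell-1}\le1/4$ of $Y_0$. So at least half of the subclusters satisfy the hypothesis of the lemma. By induction each of these retains a $2^{2-\ell}$ fraction of its tokens. All subclusters have the same size, and the claim follows. ∎

To finish, take $J=\lfloor c'/(\epsilon\ln^{L-2}(1/\epsilon))\rfloor$, with $c'=c'(L)$ small enough that $\eta_L>2\epsilon$. By Lemma 5, error at most $2\epsilon$ forces $|w|\ge2^{1-L}n$. Finally, $\log_2n\ge\log_2D_L\ge(J-1)^{L-1}$, which gives the stated bound on $n$. ∎

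### B.4 Proof of Proposition 2

We use the checks of Appendix B.3, with colors chosen so that no token checks its own color. Properties (A1) and (A2) do not depend on the order of the tokens. In each part, suppose that the final alarm of the output is below $1/4$.

**(a)** Take $L=3$ and $N$ pairs $(x_t,y_t)$ whose members check each other. The output checks $\{x_1,\dots,x_N\}$.

Any $x_t$ with weight above $2$ has alarm $1$ after layer 2. If $y_t$ is light, this follows from (A1). Otherwise $y_t$ has alarm $1$ after layer 1, and (A2) applies.

By (A2) at the output, these tokens have total weight below $N/8$. By (A1), the $x_t$ have total weight at least $N/2$. Tokens of weight at most $2$ must supply the difference, so at least $3N/16$ tokens are retained.

**(b)** Take $L=1$ and let the output check all earlier tokens. By (A1), at least half of them are retained.

**(c)** Take $L=2$. Tokens $x_1,\dots,x_N$ each check a common first token $y$. The output checks $\{y\}$ and $\{x_1,\dots,x_N\}$. By (A1) at the output, $w_y\le2$.

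With the modified self-attention, the check made by $x_t$ has $\lambda=w_y/w_{x_t}$. Every $x_t$ with weight above $4$ therefore has alarm $1$ after layer 1. As in (a), at least $3N/32$ tokens are retained.

**(d)** Take $L=2$. Each token $i\ge2$ checks token $i-1$, and the output $n$ also checks the set of all earlier tokens. The output has a third head, whose values are the alarms. Its logits are $0$ on itself and $\sigma e_j$ on each $j<n$, where $\sigma=2\ln(6n)$. The alarm of the output is the larger of the usual update and the result of this head. In the dense run it is still zero.

By (A1), token $n-1$ is heavy and the earlier tokens have total weight at most $2n$. Suppose that some token is light. The successor of the last light token is heavy and has alarm $1$ after layer 1. In layer 2, the third head gives it unnormalized attention at least $\exp(\sigma)/2=18n^2$.

The output itself and all tokens with alarm below $1/2$ together receive at most $1+2n\exp(\sigma/2)\le18n^2$. The head therefore outputs at least $1/4$, a contradiction. Hence every token is retained. ∎
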